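# A GAUSS-NEWTON METHOD FOR ANALYTIC CONSTRAINED LEAST SQUARES WITHOUT RANK ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider the problem of minimizing $\|f_1(x)\|$, then $\|f_2(x)\|$ over the minimizers, and so on through $L$ levels, and finally the distance to a center $x_c$. For $L=2$, Eriksson and Gulliksson found the local rate of a truncated Gauss-Newton method when the Jacobians have constant rank. We assume only that the residuals are real analytic.

We describe a Tikhonov regularized Gauss-Newton method that selects its own weights. Whenever its iterates are bounded, they converge to a single point, which satisfies a sequential KKT-condition on every level. Accuracy $\eta$ costs a number of linear least squares problems that is polynomial in $1/\eta$. If the initial weights are sufficiently separated, the method converges locally to any given strict local solution. In this local setting, perturbed data and early stopping give an error bounded by a power of the perturbation.

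Finally we add an extrapolation step that uses second derivatives and one random vector. With probability one, bounded iterates then reach accuracy $\eta$ after $O(\log\log(1/\eta))$ linear solves. All results are for exact arithmetic, and the constants depend on the problem and the start.

## 1. INTRODUCTION

When the Jacobians of a constrained nonlinear least squares problem lose rank at the solution, the constraints may be inconsistent, Lagrange multipliers may fail to exist, and the solution may not be unique. Eriksson and Gulliksson [11] replace such a problem by three nested minimizations: first of the constraint violation, then of the residual, and last of the distance to a center. Assuming that the Jacobians have constant rank near the solution, they determine the linear rate of a truncated Gauss-Newton method. Their stated final goal is a regularized Gauss-Newton method for almost any kind of ill-conditioned problem. They leave open the global convergence, the merit function, the choice of regularization parameter, and the almost rank-deficient case.

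In this paper we treat these four questions for real analytic residuals and any number of levels. We use no rank condition, constraint qualification, second order condition, convexity or smallness of residuals. The results are as follows.

- Bounded iterates converge to a single stationary point, with polynomial work (Theorem 4.1).
- With sufficiently separated initial weights, a given strict local solution attracts the iterates. It is recovered from perturbed data with a Hölder error bound (Theorem 4.2).
- With second derivatives and extrapolation, bounded iterates reach accuracy $\eta$ after $O(\log\log(1/\eta))$ linear solves. This holds for almost every center (Theorem 5.1), and for every center with probability one after a random level is appended (Corollary 5.1).

The main tool is a Łojasiewicz inequality for the weighted merit function that remains valid as the weights tend to infinity (Theorem 3.1).

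For unconstrained problems, minimum norm Gauss-Newton methods are studied in [12] under constant rank and in [16] with rank estimation. Levenberg-Marquardt methods at singular solutions are analyzed in [2], [14], for one level and without selection of a solution. Vanishing weights for hierarchies of convex problems appear in [7], [17]; see also [4] for an augmented Lagrangian method with prioritized constraints and [18] for a scheduled scalarization. Andreani, Martínez and Svaiter [3] introduced the optimality condition that we use. Under a Łojasiewicz inequality they proved it for feasible limit points of an augmented Lagrangian method. We know of no earlier convergence theorem for the iterates of a Gauss-Newton method on the three-level problem of [11] that allows arbitrary analytic singularities.

Several of our ideas are borrowed. Bounding the length of a descent sequence by a gradient inequality goes back to Łojasiewicz; see [1]. Estimate (7) is a version with multipliers of an inequality of Bochnak and Łojasiewicz [6]. Lemma 5.1 is in the spirit of the generic regularity results in [10]. Extrapolation along a penalty path is classical [13], and extrapolation in a fractional power of the parameter is the endgame of Morgan, Sommese and Wampler [15].

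**1.1. Outline of the paper.** Section 2 states the problem and introduces the weights. The basic inequality is proved in Section 3. In Section 4 we describe the method and analyze it, first globally and then locally. Extrapolation is treated in Section 5. Section 6 contains two constructed problems, and Section 7 lists what remains open.

## 2. FORMULATING THE PROBLEM

**2.1. The minimum norm problem.** Let $f_l:\mathbb R^n\to\mathbb R^{m_l}$, $l=1,\dots,L$, be real analytic, and put $f_{L+1}(x)=x-x_c$. All norms are 2-norms. Define

$$J_l=\partial f_l/\partial x,\qquad F_l=\tfrac12\|f_l\|^2,\qquad F=(F_1,\dots,F_{L+1}).$$

The problem is

$$\operatorname*{lexmin}_x\ F(x),\tag{1}$$

where vectors are compared in the lexicographic order $\preceq$. For $L=2$ this is problem (12)–(14) of [11]. Any analytic objective $h$ can serve as a level, by taking the residual $e^h$.

We call $\hat x$ a *local solution* if $F(\hat x)\preceq F(x)$ for all $x$ near $\hat x$. It is *strict* if, in addition, $F(x)\neq F(\hat x)$ for all other $x$ near $\hat x$.

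**2.2. Stationary points.** Since multipliers need not exist, we use a sequential first order condition.

**Definition 2.1.** The point $\hat x$ is *stationary* if, for each $l=1,\dots,L+1$, there are points $x_k\to\hat x$ and numbers $\lambda_{ik}\ge0$, $i<l$, such that

$$\nabla F_l(x_k)+\sum_{i<l}\lambda_{ik}\nabla F_i(x_k)\to0,\qquad \lambda_{ik}\big(F_i(x_k)-F_i(\hat x)\big)\to0.\tag{2}$$

This is the complementary approximate KKT-condition of [3] for minimizing $F_l$ subject to $F_i\le F_i(\hat x)$, $i<l$. It holds at every local minimizer of a smooth problem [3], so every local solution of (1) is stationary.

Suppose that $[J_1;\dots;J_{l-1}]$ has constant rank near $\hat x$. The orthogonal projection $\mathcal P$ on its nullspace is then continuous and annihilates $\nabla F_i=J_i^Tf_i$ for $i<l$. Hence (2) gives $\mathcal PJ_l^Tf_l=0$ at $\hat x$. In the setting of [11], a stationary point therefore satisfies the usual first order conditions.

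**2.3. The weighted problem.** Throughout, $N\ge2$ is an integer, called the *exponent*, and $0<\mu\le2^{-N^2}$. Put

$$\varepsilon_l=\mu^{N^{L+1-l}}\quad(l\le L+1),\qquad w_l(\mu)=1/\varepsilon_l\quad(l\le L),\qquad w_{L+1}(\mu)=1.\tag{3}$$

With $P=N^L$ we have $w_1=\mu^{-P}$. Our merit function is

$$\Phi_\mu(x)=\sum_{l=1}^{L+1}w_l(\mu)F_l(x)=w(\mu)^TF(x).\tag{4}$$

We will often use that $\varepsilon_{L+1}=\mu$ and that, for $l\le L$,

$$\varepsilon_l=\varepsilon_{l+1}^N,\qquad w_{l+1}/w_l\le\varepsilon_l^{1-1/N}\le\mu.\tag{5}$$

Note that a large $N$ forces $\mu^{1/N}\le2^{-N}$ to be small.

For $L=N=2$, (4) is a multiple of the penalty function in [11, Section 4]. It is set aside there because the associated multiplier estimate blows up. Our analysis allows unbounded multipliers, but $N$ must be adapted to the problem; see Section 6.2.

## 3. A ŁOJASIEWICZ INEQUALITY FOR THE WEIGHTED PROBLEM

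**3.1. Tools.** We call a set or map *definable* if it is globally subanalytic. The following facts are standard; see [5], [8], [9].

- **(D1)** Semialgebraic sets and restrictions of analytic functions on $\mathbb R^n$ to closed balls are definable. So is every set obtained from definable sets by finitely many logical operations and quantifiers over real variables.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** A definable function on $(0,s_0)$ is, for small $s$, a convergent Puiseux series $\sum_{i\ge i_0}c_is^{i/d}$.
- **(D4)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set with empty interior has measure zero. A definable map is defined and $C^1$ near almost every point of its domain. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone. A definable subset of $(0,1)\times\mathbb R^n$ with finite fibers is, over some interval $(0,s_0)$, a finite union of graphs of definable maps.
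- **(D5)** If $h_1,h_2$ are continuous and definable on a compact set, and $h_1$ vanishes wherever $h_2$ does, then $|h_1|\le C|h_2|^a$ for some $C,a>0$.

The letters $C$ and $c$ denote positive constants that may change from line to line.

**3.2. One level.** We begin with an inequality for a constrained problem in which the multipliers may be arbitrarily large.

**Lemma 3.1.** *Let $B$ be a closed ball and let $G,g_1,\dots,g_q$ be real analytic functions, $q\ge0$. Put $\xi(x,\lambda)=\nabla G(x)+\sum_i\lambda_i\nabla g_i(x)$. Let $A(\rho)$ be the set of $x\in B$ for which some $\lambda\in\mathbb R^q$ satisfies*

$$\|\xi(x,\lambda)\|\le\rho,\qquad(1+|\lambda_i|)\,|g_i(x)|\le\rho^2\quad(i=1,\dots,q).\tag{6}$$

*Then there are a finite set $W\subset\mathbb R$ and numbers $\beta\in(0,1)$, $\rho_0>0$ with the following property. If $0<\rho\le\rho_0$ and $x\in A(\rho)$, then $|G(x)-v|\le\rho^{1+\beta}$ for some $v\in W$.*

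*Proof.* First consider a definable curve $(x(s),\lambda(s))$ with $x(s)\in B$ and $x(s)\to\bar x$ as $s\to0^+$, where all $g_i(\bar x)=0$. By (D3), a definable function $h(s)$ that tends to zero either vanishes for small $s$ or satisfies $sh'(s)/h(s)\to a$ for some $a>0$. Apply this to $G(x(s))-G(\bar x)$, to each $g_i(x(s))$, and to the components of $x(s)-\bar x$. Multiplying the identity

$$(G\circ x)'=\xi^Tx'-\sum_i\lambda_i\,(g_i\circ x)'$$

by $s$, we obtain, for small $s$ and with $C$ depending on the curve,

$$|G(x)-G(\bar x)|\le C\Big(\|\xi\|\,\|x-\bar x\|+\sum_i|\lambda_ig_i(x)|\Big).\tag{7}$$

Let $Z=\bigcap_{\rho>0}\overline{A(\rho)}$. This set is compact, and all $g_i$ vanish on it. If $Z$ is empty, then so is $A(\rho)$ for small $\rho$, and there is nothing to prove.

We claim that $G$ is locally constant on $Z$. Suppose that this fails at $\bar x\in Z$. Given $s>0$, take $z\in Z$ with $\|z-\bar x\|<s$ and $G(z)\ne G(\bar x)$. Taking $\rho$ small and $x\in A(\rho)$ close to $z$, we find $x\in B$ and $\lambda$ with

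$$\|x-\bar x\|<s,\qquad\|\xi\|+\sum_i|\lambda_ig_i(x)|<s\,|G(x)-G(\bar x)|.$$

By (D2), such pairs can be chosen definably in $s$. The resulting curve contradicts (7). Hence $W=G(Z)$ is finite.

Let $\omega(\rho)=\sup_{x\in A(\rho)}\operatorname{dist}(G(x),W)$. By (D2) there is a definable curve $(x(\rho),\lambda(\rho))$ with $x(\rho)\in B$ that satisfies (6) and $\operatorname{dist}(G(x(\rho)),W)\ge\omega(\rho)/2$. By (D3), $x(\rho)$ has a limit $\bar x$, and $\|x(\rho)-\bar x\|\le C\rho^a$ for some $a>0$. Since $\bar x\in Z$, (7) gives $\omega(\rho)\le C(\rho^{1+a}+\rho^2)$. Any positive $\beta<\min\{a,1\}$ will do. $\square$

**3.3. All levels.** Because the weights are separated, the conclusion of the lemma on one level supplies its hypothesis on the next.

**Theorem 3.1.** *For every closed ball $B$ there are a finite set $V\subset\mathbb R^{L+1}$, a number $\gamma\in(0,1)$ and an integer $N_0\ge4/\gamma$ with the following property. If $N\ge N_0$, $x\in B$ and $\|\nabla\Phi_\mu(x)\|\le2\mu$, then some $v\in V$ satisfies*

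$$|F_l(x)-v_l|\le\varepsilon_l^{1+\gamma},\qquad l=1,\dots,L+1.\tag{8}$$

*Moreover, $F(x)\in V$ for every stationary point $x$ in the interior of $B$.*

*Proof.* Let $V_0$ consist of the empty vector. For each $(v_1,\dots,v_{l-1})\in V_{l-1}$, apply Lemma 3.1 with $G=F_l$ and $g_i=F_i-v_i$, $i<l$. Let $V_l$ consist of all extensions of these vectors by an element of the corresponding set $W$, and put $V=V_{L+1}$. The lemma has been used finitely many times, so we may take common values of $\beta$ and $\rho_0<1$. Put $\gamma=\beta/2$.

Let $x$ be as in the theorem, and suppose that (8) holds on the levels $i<l$ for a vector in $V_{l-1}$. Put $\lambda_i=w_i/w_l$. Then

$$\nabla F_l+\sum_{i<l}\lambda_i\nabla F_i=\frac1{w_l}\Big(\nabla\Phi_\mu-\sum_{i>l}w_i\nabla F_i\Big).\tag{9}$$

By (5), the norm of this vector at $x$ is at most $\rho=C\varepsilon_l^{1-1/N}$, where $C\ge2$ does not depend on $N$ or $\mu$. This includes the case $l=L+1$. For $i<l$ and $N\ge4/\gamma$,

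$$(1+\lambda_i)|F_i(x)-v_i|\le2w_i\varepsilon_i^{1+\gamma}=2\varepsilon_i^\gamma\le2\varepsilon_l^{N\gamma}\le\rho^2.$$

For large $N$ we have $\rho\le\rho_0$ and $\rho^{1+2\gamma}\le\varepsilon_l^{1+\gamma}$. The lemma now gives (8) on level $l$.

For a stationary point $x$, suppose that $(F_1(x),\dots,F_{l-1}(x))\in V_{l-1}$. For every $\rho>0$, the points $x_k$ in (2) eventually belong to the corresponding set $A(\rho)$. Hence $F_l(x)\in W$, and the last statement follows by induction. $\square$

In particular, every stationary point close to a local solution has the same value of $F$, and so is itself a local solution.

The estimate (8) survives a reduction of $\mu$. Let $\mu'$ be $\mu$ or $\mu^{1+1/N}$. For $l\le L$ we have $w_l(\mu')\varepsilon_l^{1+\gamma}\le\varepsilon_l^{\gamma-1/N}\le\mu^{N\gamma-1}\le\mu^3$. Thus (8) implies

$$|\Phi_{\mu'}(x)-w(\mu')^Tv|\le(L+1)\mu^{1+\gamma}.\tag{10}$$

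## 4. A REGULARIZED GAUSS-NEWTON METHOD

**4.1. The method.** A *descent* with parameter $\mu$ repeats the following step as long as $\|\nabla\Phi_\mu(x)\|>\mu$. Solve

$$\min_p\ \sum_{l=1}^Lw_l\|J_l(x)p+f_l(x)\|^2+\|p+x-x_c\|^2+\nu\|p\|^2\tag{11}$$

for $\nu=0,1,2,4,\dots$ until

$$\|p\|\le1/N,\qquad\Phi_\mu(x+p)\le\Phi_\mu(x)-\tfrac14\mu\|p\|,\tag{12}$$

and then replace $x$ by $x+p$. The first trial is the undamped Tikhonov step. Problem (11) always has a unique solution, so no rank has to be determined.

The complete method consists of *runs*, each with a fixed exponent. Choose a starting point and any $N\ge2$, and put $\mu_0=2^{-N^2}$.

1. Put $\sigma=\sqrt2/N$. Make a descent with parameter $\mu_0$ from the current point, and call the result $x_0$.
2. In *stage* $j=0,1,\dots$, put $\mu_{j+1}=\mu_j^{1+1/N}$ and make a descent with parameter $\mu_{j+1}$ from $x_j$. Call the result $x_{j+1}$, and let $\ell_j$ be the sum of the step lengths. The stage is *regular* if
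$$\ell_j\le\mu_j^\sigma,\qquad w_l(\mu_j)\,|F_l(x_{j+1})-F_l(x_j)|\le\mu_j\quad(l\le L).\tag{13}$$
3. As soon as $N$ stages of the run have been irregular, abandon the run. Increase $N$ by one, let $\mu_0$ be the smaller of $2^{-N^2}$ and the current parameter, and return to 1.

By the *iterates* we mean all accepted points, including those inside a descent. The factor $\sqrt2$ only serves to make $\sigma$ irrational, which is used in Section 5. From $\mu_j\le2^{-N^2}$ we get

$$\mu_{j+1}\le\tfrac12\mu_j,\qquad\mu_{j+1}^\sigma\le\tfrac12\mu_j^\sigma.\tag{14}$$

**Lemma 4.1.** *Every descent terminates, even if the residuals are only $C^2$. If its iterates lie in a ball $B$ and its total length is $\ell$, then it solves at most $C\ell\mu^{-P-2}$ problems (11). Here $C$ depends on the data, $B$ and $N$.*

*Proof.* Since $\Phi_\mu\ge F_{L+1}$ and $\Phi_\mu$ decreases, the iterates of a descent lie in some ball $B$. Put $g=\nabla\Phi_\mu$ and $K=\sum_{l\le L+1}w_lJ_l^TJ_l$. Let $\Lambda=Cw_1\ge1$ bound $\|g\|$, $\|K\|$ and $\|\nabla^2\Phi_\mu\|$ within unit distance of $B$.

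The solution of (11) satisfies $(K+\nu I)p=-g$, so $\|p\|\ge\|g\|/(\Lambda+\nu)$. If $\nu\ge N\Lambda$, then $\|p\|\le1/N$ and

$$\Phi_\mu(x)-\Phi_\mu(x+p)\ge(\nu-\Lambda/2)\|p\|^2\ge\frac{\nu-\Lambda/2}{\nu+\Lambda}\|g\|\,\|p\|\ge\tfrac14\mu\|p\|.$$

Thus a step is accepted with $\nu\le2N\Lambda$, after $O(\log(1/\mu))$ trials, and its length is at least $\mu/(3N\Lambda)$. This gives the count. By (12), each step also lowers $\Phi_\mu\ge0$ by a fixed amount, so the descent terminates. $\square$

The ratios $w_l/w_1$ never increase during the method, and hence neither does the current value of $\Phi_\mu/w_1\ge F_1$. The iterates are therefore bounded whenever $F_1$ has bounded sublevel sets.

**4.2. A global convergence analysis.** By (12), a descent pays at least $\mu/4$ in $\Phi_\mu$ for each unit of length. By (10), a reduction of $\mu$ gives it only about $\mu^{1+\gamma}$ to spend. The following proof compares these two quantities.

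**Theorem 4.1.** *Let the residuals be real analytic, and assume that the iterates are bounded. Then there are finitely many runs, the sum of all step lengths is finite, and the iterates converge to a stationary point $\hat x$ of (1). There are $C,b>0$ such that, for $0<\eta<1$, the iterates stay within $\eta$ of $\hat x$ after at most $C\eta^{-b}$ problems (11) have been solved.*

*Proof.* Apply Theorem 3.1 to a ball containing all iterates. We first show that a run with sufficiently large $N$ is never abandoned.

Let $v^j\in V$ be associated with $x_j$ by (8), and write $w=w(\mu_{j+1})$. By (12) and (10),

$$\tfrac14\mu_{j+1}\ell_j\le\Phi_{\mu_{j+1}}(x_j)-\Phi_{\mu_{j+1}}(x_{j+1})\le w^T(v^j-v^{j+1})+2(L+1)\mu_j^{1+\gamma}.\tag{15}$$

Let $\kappa>0$ be a lower bound for the nonzero differences between corresponding components of vectors in $V$. Suppose that $v^j\prec v^{j+1}$, with the first difference on level $l$. Then (5) gives, for large $N$,

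$$w^T(v^{j+1}-v^j)\ge w_l(\kappa-C\mu_j)\ge\kappa/2.$$

This makes the right-hand side of (15) negative, which is impossible. Hence $v^{j+1}\preceq v^j$ for all $j$, and the two vectors differ in fewer than $|V|$ stages.

If $v^{j+1}=v^j$, then (15) and $\gamma\ge4/N$ give, for large $N$,

$$\ell_j\le8(L+1)\mu_j^{\gamma-1/N}\le8(L+1)2^{-N}\mu_j^{2/N}\le\mu_j^\sigma.$$

Moreover, (8) gives $w_l(\mu_j)|F_l(x_{j+1})-F_l(x_j)|\le2\mu_j^{N\gamma}\le\mu_j$ for $l\le L$. Such a stage is regular. Taking also $N\ge|V|$, we see that the run is never abandoned.

Consequently there is a last run. Its exponent may be smaller than $N_0$, so from now on we use only that all its late stages are regular. By (13) and (14), the total length is finite, and the iterates have a limit $\hat x$. Let $j$ be large, and let $x$ be $x_j$ or any later iterate. Since the weights increase with $j$, summing (13) gives

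$$\|x-\hat x\|\le2\mu_j^\sigma,\qquad w_l(\mu_j)\,|F_l(x_j)-F_l(\hat x)|\le2\mu_j\quad(l\le L).\tag{16}$$

On level $l$, take $\lambda_{ij}=w_i(\mu_j)/w_l(\mu_j)$. The first condition in (2) follows from (9) and (5), and the second follows from (16). Thus $\hat x$ is stationary.

By Lemma 4.1 and (14), the work needed to reach $x_j$ is at most $C\mu_j^{-P-2}\le C\mu_{j-1}^{-2P-4}$. For small $\eta$, take the first $j$ with $2\mu_j^\sigma\le\eta$. This gives the last statement with $b=(2P+4)/\sigma$. $\square$

**4.3. A local convergence analysis.** A stationary point need not be a solution, so we next study the method near a local solution. The first lemma says that such a point almost minimizes the merit function.

**Lemma 4.2.** *Let $\hat x$ minimize $F$ lexicographically on a closed ball $B$. For all sufficiently large $N$, we have $\Phi_\mu(x)\ge\Phi_\mu(\hat x)-\mu^2$ on $B$.*

*Proof.* Put $u_l=F_l(x)-F_l(\hat x)$. Then $u_1\ge0$, and $\max\{0,-u_l\}$ vanishes wherever $u_1,\dots,u_{l-1}$ all vanish. By (D5), there are $C,a>0$ such that $u_l\ge-C(\sum_{i<l}|u_i|)^a$ on $B$ for every $l\ge2$.

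We may assume that $\sum_iw_iu_i\le0$. We show by induction on $l$ that $w_iu_i\ge-\mu^3$ for $i\le l$ and $|u_i|\le\varepsilon_i^{1/2}$ for $i<l$. This is clear for $l=1$. If it holds for some $l\le L$, then

$$-\mu^3\le w_lu_l\le L\mu^3+Cw_{l+1}.$$

By (5), $|u_l|\le C\varepsilon_l^{1-1/N}\le\varepsilon_l^{1/2}$ for large $N$. It follows, again for large $N$, that

$$w_{l+1}u_{l+1}\ge-C\varepsilon_{l+1}^{Na/2-1}\ge-\mu^3.$$

Summing over the levels gives $\sum_iw_iu_i\ge-(L+1)\mu^3\ge-\mu^2$. $\square$

Part (b) of the next theorem covers problems that are almost rank-deficient because of errors in the data. It requires no gap in the singular values.

**Theorem 4.2.** *Let the residuals be real analytic, let $\hat x$ be a local solution, and let $B$ be a sufficiently small closed ball centered at $\hat x$. Then $S=\{x\in B:F(x)=F(\hat x)\}$ consists of local solutions, and $S=\{\hat x\}$ if $\hat x$ is strict. For every sufficiently large initial exponent $N$ there is a neighborhood $U$ of $\hat x$ such that the following holds for all starting points in $U$.*

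*(a) The iterates stay in $B$, all stages are regular, and the iterates converge to a point of $S$.*

*(b) Let $\tilde f_1,\dots,\tilde f_L$ be $C^2$ residuals with $\|\tilde f_l-f_l\|\le\delta$ and $\|\tilde J_l-J_l\|\le\delta$ on $B$, where $0<\delta\le\mu_0^{P+3}$. Apply the method to these residuals with $N$ kept fixed, and stop at the last $x_j$ for which $\delta\le\mu_j^{P+3}$. Then $\operatorname{dist}(x_j,S)\le C\delta^b$, where $C,b>0$ do not depend on the perturbation.*

*Proof.* Take $V$ and $\gamma$ from Theorem 3.1 for the unit ball around $\hat x$. Choose the radius $r\le1$ of $B$ so small that three conditions hold: $\hat x$ minimizes $F$ on a larger ball, it does so uniquely if it is strict, and $F(B)$ does not meet $V\setminus\{F(\hat x)\}$. The statements about $S$ follow. For large $N$, the vector in (8) is $v=F(\hat x)$ whenever $x\in B$. Define

$$U=\{x:\ \|x-\hat x\|<r/4,\ \ \Phi_{\mu_0}(x)<\Phi_{\mu_0}(\hat x)+\mu_0^2\}.$$

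We treat both parts together, with $\delta=0$ in (a). For every parameter $\mu$ that is used, the errors in the merit function and its gradient on $B$ are at most $Cw_1\delta\le\mu^2$. By (12) and Lemma 4.2, any part of a descent that leads from $y\in B$ to another point of $B$ has length at most

$$\frac4\mu\big(\Phi_\mu(y)-\Phi_\mu(\hat x)+3\mu^2\big).\tag{17}$$

For the initial descent, (17) is at most $16\mu_0$. If $x_j\in B$, then $\|\nabla\Phi_{\mu_j}(x_j)\|\le2\mu_j$, so (10) applies. In stage $j$, (17) is therefore at most $4(L+4)\mu_j^{\gamma-1/N}\le\mu_j^\sigma$.

As long as the iterates have remained in $B$, their distance to $\hat x$ is thus at most

$$r/4+16\mu_0+2\mu_0^\sigma\le r/2.$$

The next step has length at most $1/N\le r/2$, and so it also ends in $B$. By induction all iterates lie in $B$, and (8) holds at every $x_j$ with $v=F(\hat x)$.

In case (a), the second condition in (13) follows from (8) as in the proof of Theorem 4.1. Hence all stages are regular and the iterates converge. Since $F(x_j)\to F(\hat x)$, the limit belongs to $S$.

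In case (b), (D5) and (8) give $\operatorname{dist}(x_j,S)\le C\|F(x_j)-F(\hat x)\|^a\le C\mu_j^a$. The stopping rule gives $\mu_j^{2(P+3)}\le\mu_{j+1}^{P+3}<\delta$. We may take $b=a/(2P+6)$. $\square$

## 5. EXTRAPOLATION

By (16), the error decreases doubly exponentially with the number of stages. It is the descents that are expensive. In this section we replace them, eventually, by a bounded number of Newton steps.

**5.1. The Hessian of the merit function.** Let $s_{\min}$ denote the smallest singular value. However degenerate the residuals are, the weighted problems are uniformly nondegenerate for almost every center.

**Lemma 5.1.** *There is a set $E\subset\mathbb R^n$ of measure zero, depending only on $f_1,\dots,f_L$, with the following property. For each $x_c\notin E$, each $N$ and each closed ball $B$, there is $\rho>0$ such that*

$$\mu\le\rho,\quad x\in B,\quad\|\nabla\Phi_\mu(x)\|\le\rho\quad\Longrightarrow\quad s_{\min}(\nabla^2\Phi_\mu(x))\ge\rho.\tag{18}$$

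*Proof.* It suffices to treat countably many pairs $(N,B)$, so fix one of them. The map $T_\mu=\nabla\Phi_\mu+x_c$ does not depend on $x_c$. Define

$$D(\mu,\rho)=\{T_\mu(x):x\in B,\ s_{\min}(T_\mu'(x))<\rho\},\qquad D_\rho=\bigcup_{\mu\le\rho}D(\mu,\rho).$$

If $x_c$ lies outside the definable set $\bigcap_{\rho>0}\overline{D_\rho}$, then (18) holds for small $\rho$. Suppose that this set has positive measure. By (D4), it contains an open cube $Q$.

Each $D_\rho$ is dense in $Q$, so $Q\setminus D_\rho$ has measure zero. Hence almost every $y\in Q$ belongs to $D_{1/k}$ for all $k$. For such a $y$ and fixed $\rho$, the definable set $\{\mu:y\in D(\mu,\rho)\}$ accumulates at zero, and so contains all small $\mu$. Fatou's lemma gives

$$\operatorname{vol}Q\le\liminf_{\mu\to0}\operatorname{vol}\big(Q\cap D(\mu,\rho)\big).\tag{19}$$

By (D2) there are maps $\chi:D(\mu,\rho)\to B$, forming a definable family in $(\mu,\rho)$, with $T_\mu(\chi(y))=y$ and $s_{\min}(T'_\mu(\chi(y)))<\rho$. Almost everywhere on $D(\mu,\rho)$ we have $T_\mu'(\chi)\chi'=I$, and therefore $\sum_{i,k}|\partial_i\chi_k|\ge1/\rho$.

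On a line parallel to the $i$th axis, $\chi_k$ is bounded and has a uniformly bounded number of monotone pieces. By Fubini's theorem, the integral of $|\partial_i\chi_k|$ over $Q\cap D(\mu,\rho)$ is bounded independently of $\mu$ and $\rho$. Thus $\operatorname{vol}(Q\cap D(\mu,\rho))\le C\rho$, which contradicts (19) for small $\rho$. $\square$

**5.2. The extrapolated method.** A *corrector* with parameter $\mu$ and tolerance $\tau<1$ is the following damped Newton iteration. With $g=\nabla\Phi_\mu(y)$, repeat

$$y\leftarrow y-\alpha\,\nabla^2\Phi_\mu(y)^{-1}g,\qquad\alpha=\min\{1,\mu^{P+1}/\|g\|\},\tag{20}$$

until $\|g\|\le\tau$. The corrector *gives up* if initially $\|g\|>\mu$, if it meets a singular Hessian, or if a step fails to reduce $\|g\|$ by the factor $1-\alpha/2$. In all cases it makes at most $2\mu^{-P}+\log_2(1/\tau)+2$ steps.

**Lemma 5.2.** *Assume (18), and let $\mu$ be sufficiently small. Distinct zeros of $\nabla\Phi_\mu$ in $B$ are at least $c\mu^P$ apart. Suppose that the corrector starts with $\|g\|\le\mu$, at distance at least $1/2$ from the complement of $B$. Then it does not give up, and there is a zero $z\in B$ of $\nabla\Phi_\mu$ such that all its points $y$ satisfy*

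$$\|y-z\|\le\frac2\rho\|\nabla\Phi_\mu(y)\|.$$

*If initially $\|g\|\le\mu^{P+1}$, each step multiplies $\|g\|$ by at most $\mu^{1/2}$.*

*Proof.* The Hessian has Lipschitz constant $C\mu^{-P}$ on $B$. Two zeros $z,z'$ therefore satisfy $\rho\|z-z'\|\le C\mu^{-P}\|z-z'\|^2$, which is the first statement.

A step (20) has length at most $\alpha\|g\|/\rho$. Since $\alpha\|g\|\le\mu^{P+1}$, the new gradient $g^+$ satisfies

$$\|g^+\|\le(1-\alpha)\|g\|+C\mu^{-P}\alpha^2\|g\|^2\le(1-\alpha+C\mu\alpha)\|g\|.$$

For small $\mu$ this gives the required reduction and, when $\alpha=1$, the last statement. The step length is at most $(2/\rho)(\|g\|-\|g^+\|)$. Summing these bounds shows that the iteration stays in $B$ and, if continued, converges to a zero $z$ with the stated property. $\square$

The *extrapolated method* begins each stage $j$ with the following attempt. It keeps a positive integer $d$, which is a guess of the denominator in a Puiseux series. Write $\mu=\mu_j$ and put

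$$M=5Pd,\quad q=M^2,\quad\tau=\mu^{M(q+1)},\quad s_i=\mu^{1/M}(1-i\mu^M)\quad(i=0,\dots,q).\tag{21}$$

Note that $\mu/2\le s_i^M\le\mu$. All correctors below use the tolerance $\tau$.

1. Compute $y_0$ by the corrector with parameter $\mu$, started at $x_j$.
2. For $i=1,\dots,q$, compute $y_i$ by the corrector with parameter $s_i^M$, started at $y_0$.
3. Let $\pi$ be the polynomial of degree at most $q$ with $\pi(s_i)=y_i$, and put $y=\pi(\mu_{j+1}^{1/M})$.

The attempt is *accepted* if no corrector gives up and

$$\|\nabla\Phi_{\mu_{j+1}}(y)\|\le\mu_{j+1}^{P+1},\qquad\|y-x_j\|\le\mu_j^\sigma.\tag{22}$$

The stage then consists of the single step to $x_{j+1}=y$. Otherwise the stage is carried out by a descent from $x_j$ as before, and $d$ moves to the next term of the sequence $1,1,2,1,2,3,\dots$. This sequence is restarted with each run. The rules for regular stages and for abandoning a run are unchanged.

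**5.3. The asymptotic convergence rate.** We can now show that the descents eventually disappear.

**Theorem 5.1.** *Let the residuals be real analytic. Theorems 4.1 and 4.2(a) hold for the extrapolated method, with the steps (20) included in the work. If $x_c\notin E$ and the iterates are bounded, then all but finitely many attempts are accepted, and the iterates stay within $\eta$ of their limit after $O(\log\log(1/\eta))$ linear solves as $\eta\to0$.*

*Proof.* In the proof of Theorem 4.1, an accepted attempt gives $\|v^{j+1}-v^j\|\le C\mu_j^\sigma\le C2^{-N}$, by (22) and (8). For large $N$ this forces $v^{j+1}=v^j$, and the stage is regular. In stage $j$ of the last run we have $d\le j+1$ and $\mu_j\le2^{-j}$, so an attempt costs at most $C\mu_j^{-P-1}$ steps. The proof of Theorem 4.1 therefore carries over. So does that of Theorem 4.2(a), since an accepted step has length at most $\mu_j^\sigma\le1/N$.

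Now let $x_c\notin E$, and consider the last run, with limit $\hat x$. Let $B$ contain all points within unit distance of the iterates, and take $\rho$ from (18). By Lemma 5.2, $\nabla\Phi_\mu$ has finitely many zeros in $B$ for small $\mu$. By (D4) and (D3), these zeros form finitely many bounded branches $\zeta(\mu)$, and there is an integer $d^*$ such that every $\zeta(s^{d^*})$ is analytic at $s=0$.

For large $j$, Lemma 5.2 associates with $x_j$ a branch $\zeta$ such that $\|x_j-\zeta(\mu_j)\|\le2\mu_j/\rho$. After finitely many stages, only branches that occur infinitely often appear. For such a branch, (16) gives $\|\zeta(\mu_j)-\hat x\|\le C\mu_j^\sigma$ for infinitely many $j$. The function $\|\zeta(\mu)-\hat x\|$ either vanishes for small $\mu$ or has a rational leading exponent. Since $\sigma$ is irrational, it follows that

$$\|\zeta(\mu)-\hat x\|=o(\mu^\sigma).\tag{23}$$

Fix a value of $d$, let $j$ be large, and write $\mu=\mu_j$. Constants may now depend on $d$. Passing from $\mu$ to $s_i^M$ changes each weight by at most $C\mu^{M-P}$. Hence

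$$\|\nabla\Phi_{s_i^M}(y_0)\|\le C\mu^{M-P}\le(s_i^M)^{P+1},\tag{24}$$

and no corrector gives up.

We show that the attempt is accepted when $d=d^*$. In that case $\zeta(s^M)$ is analytic at zero. Lemma 5.2 gives $\|y_0-\zeta(\mu)\|\le2\tau/\rho$, and so $\|y_0-\zeta(s_i^M)\|\le C\mu^M$. By (24), the zero approached by the $i$th corrector lies within $C\mu^{M-P}\le C\mu^{4P}$ of $y_0$. By the separation of zeros, it equals $\zeta(s_i^M)$. Therefore $\|y_i-\zeta(s_i^M)\|\le2\tau/\rho$ for all $i$.

On $[0,s_0]$, the Lagrange basis polynomials for the nodes (21) are bounded by $\mu^{-Mq}$. The interpolation error for $\zeta(s^M)$ on this interval is at most $Cs_0^{q+1}$. Thus

$$\|y-\zeta(\mu_{j+1})\|\le C\tau\mu^{-Mq}+Cs_0^{q+1}\le C\mu^M.$$

It follows that $\|\nabla\Phi_{\mu_{j+1}}(y)\|\le C\mu_{j+1}^{-P}\mu^M$. Since $\mu_{j+1}\ge\mu^{3/2}$ and $M>\frac32(2P+1)$, the first condition in (22) holds. Since $\sigma<1$, (23) gives

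$$\|y-x_j\|\le C\mu^M+\|\zeta(\mu_{j+1})-\zeta(\mu)\|+2\mu/\rho=o(\mu^\sigma),$$

and so the second condition holds as well.

If infinitely many attempts were rejected, $d$ would equal $d^*$ in arbitrarily late stages. But in a sufficiently late stage this value is never left again. Hence all late attempts are accepted, and $d$ is eventually constant.

From then on, (22) and (24) show that the last statement of Lemma 5.2 applies to every corrector. Each of the $q+1$ correctors then makes at most $2M(q+1)$ steps, so the work per stage is bounded. The result follows from (16), because $\log(1/\mu_j)=(1+1/N)^j\log(1/\mu_0)$. $\square$

Since the number of levels is arbitrary, the restriction on the center can be removed.

**Corollary 5.1.** *Let the residuals be real analytic and let $x_c$ be arbitrary. Draw $u\in\mathbb R^n$ from a distribution with a density. Apply the extrapolated method to the residuals $f_1,\dots,f_L,\,x-x_c$ with the center $u$. With probability one, whenever the iterates are bounded, they converge to a stationary point of (1) and stay within $\eta$ of it after $O(\log\log(1/\eta))$ linear solves.*

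*Moreover, let $\hat x$ be a strict local solution of (1). For each $u$ and each sufficiently large initial exponent, the iterates converge to $\hat x$ from all starting points in a neighborhood of $\hat x$.*

*Proof.* The exceptional set of the extended problem does not depend on $u$, so $u$ avoids it with probability one. Stationary points of the extended problem are stationary for (1). Strict local solutions of (1) are strict local solutions of the extended problem. Now apply Theorem 5.1. $\square$

## 6. TWO CONSTRUCTED PROBLEMS

In both problems we write $x=(a,b)$.

**6.1. A rank drop that persists.** Let $L=1$, $f_1=a^2-b^3$ and $x_c=(a_c,b_c)$ with $b_c<0$. On the zero set $\{(t^3,t^2)\}$, the squared distance to $x_c$ is $\|x_c\|^2-2b_ct^2+O(t^3)$. Hence the origin is a strict local solution.

The Jacobian has rank zero at the origin and rank one elsewhere, and no Lagrange multiplier exists. This happens for an open half-plane of centers. Thus a generic center does not restore constant rank, and Theorem 5.1 covers truly singular solutions.

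**6.2. The exponent cannot be fixed in advance.** Let $L=2$, $f_1=a^k$ with $k\ge1$, $f_2=1+ab$ and $x_c=(0,1)$. The solution is $(0,1)$, and

$$\nabla\Phi_\mu=\begin{bmatrix}kw_1a^{2k-1}+w_2(1+ab)b+a\\ w_2(1+ab)a+b-1\end{bmatrix}.$$

Suppose that $\mu\to0$, $(a,b)\to(0,1)$ and $\nabla\Phi_\mu(a,b)\to0$. The second component gives $w_2a\to0$. The first component, divided by $w_2$, gives

$$k\,\frac{w_1}{w_2^{2k}}\,(w_2a)^{2k-1}\to-1.$$

Since $w_1=w_2^N$, this requires $N>2k$. No fixed exponent therefore works for all polynomial problems. The weights of [11], where $N=2$, fail already for the linear constraint $a=0$.

If $f_1$ is replaced by $\exp(-1/a^2)$, extended by zero at $a=0$, the same argument excludes every $N$. Thus analyticity cannot be replaced by infinite differentiability in Theorem 4.2.

## 7. CONCLUSIONS AND FUTURE WORK

For analytic residuals, a weighted Tikhonov function is a suitable merit function for the minimum norm problem, whatever the ranks of the Jacobians. The test (13) selects the weights from computed quantities. Bounded iterates converge to a stationary point. With sufficiently separated initial weights, a strict local solution is attractive and can be recovered from perturbed data. With extrapolation and one random level, the error of bounded iterates decreases doubly exponentially with probability one.

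These results are asymptotic, and we report no computations. From an arbitrary starting point the limit is only shown to be stationary, and the initial exponent needed in Theorem 4.2 is not known beforehand. The weights grow rapidly and the nodes (21) are tightly clustered, so an implementation would need increasing precision. It would be useful to find a numerically stable form of the extrapolation, and to bound the exponent for polynomial residuals in terms of their degrees.
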